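# The price of restoring non-degeneracy in scenario decision-making

Claude

*Autonomous unpublished manuscript*

**Abstract:** Garatti and Campi (2021) bound the risk of any consistent scenario decision from above in terms of its complexity. The companion lower bound requires non-degeneracy, which one may hope to enforce by random tie-breaking. We determine what this costs, at a fixed confidence level and a given sample size $N$. If the distribution is unknown, the cost is unbounded. For every $N\ge2$, there is a prediction problem that a degenerate map solves, with high probability, with complexity two and zero risk, whereas every non-degenerate map has risk bounded away from zero. With a larger constant in place of two, that risk is close to one. If the distribution is known, the cost is exactly quadratic in order. A map whose complexity is at most $k$ with high probability can be reproduced, with high probability, by a non-degenerate map of complexity $O(k^2)$. Conversely, for large $k$ and $N\ge k^2$, there are such maps for which complexity $\Omega(k^2)$ is necessary.

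*Keywords:* Scenario Approach, Degeneracy, Support Sets, Sample Compression, Lower Bounds.

## 1. INTRODUCTION AND PROBLEM STATEMENT

The scenario approach certifies a data-driven decision by counting the observations needed to reproduce it. When these observations are uniquely determined, their number locates the risk from both sides, Garatti and Campi (2019), and exact formulas for the law of the risk are available, Calafiore (2026a). Garatti and Campi (2021, 2024) showed that the upper bound survives without uniqueness. Their proof attaches a random label to each observation and uses the labels to break ties. This paper asks how far that device can be pushed. Can it restore uniqueness itself, and with it the rest of the theory?

We work in the setting of Garatti and Campi (2021). Scenarios $\delta\in\Delta$ are drawn independently from $\mathbb P$. Each decision $z\in\mathcal Z$ has a set $B(z)\subseteq\Delta$ of scenarios for which it is unsuitable, and its *risk* is $V(z)=\mathbb P(B(z))$. A decision map $M$ assigns a decision to each finite list of scenarios. All spaces are standard Borel, and all maps and suitability relations are Borel.

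*Assumption 1.* (**consistency**). $M$ ignores the order of the list. If $A$ is a sublist of $X$, then $M(A)=M(X)$ if and only if no element of $X\setminus A$ lies in $B(M(A))$. □

In particular, if $M(A)=M(X)$, then every list between $A$ and $X$ gives the same decision.

*Definition 1.* A *support set* of $X$ is an inclusion-minimal sublist $A$ with $M(A)=M(X)$. The *complexity* is the least size of a support set. For a sample of size $N$, we write $z_N^*$ for the decision and $s_N^*$ for the complexity. □

*Assumption 2.* (**non-degeneracy**). At every sample size, almost every sample has only one support set. □

Under Assumption 1 alone, Garatti and Campi (2021) prove

$$\mathbb P^N\{V(z_N^*)>\epsilon(s_N^*)\}\le\beta. \tag{1}$$

For fixed $\beta$, their function satisfies $\epsilon(k)=O((k+1)/N)$, see Campi and Garatti (2023). The level $\beta$ in (1) is sharp, even for linear programs, Calafiore (2026b). What is lost along with Assumption 2 is the lower bound on the risk. In simple cases, random labels restore that assumption at no cost.

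*Example 1.* Let $z_N^*=\max_i\delta_i$ and $B(z)=(z,\infty)$. Atoms of $\mathbb P$ can make this map degenerate. Attach independent uniform labels $\eta_i$, and take the lexicographic maximum of the pairs $(\delta_i,\eta_i)$. The new map is non-degenerate, has complexity one, and returns $z_N^*$ as its first component. □

Perturbation and tie-breaking play a similar role in the convex theory, Campi and Garatti (2008); Calafiore (2010). The next definition allows far more general modifications.

*Definition 2.* (**non-degenerate implementation**). Let $\tilde{\mathbb P}$ be the product of $\mathbb P$ with the uniform law on $[0,1]$. A *non-degenerate implementation* consists of:

- a decision map $\tilde M$ on labelled scenarios $(\delta,\eta)$, with its own decision space and unsuitable sets $\tilde B(\tilde z)$, that satisfies Assumptions 1 and 2 under $\tilde{\mathbb P}$;
- a read-out map $\pi$ into $\mathcal Z$ such that $B(\pi(\tilde z))\times[0,1]\subseteq\tilde B(\tilde z)$.

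On $N$ scenarios, $\tilde s_N$ and $\tilde V_N$ denote the complexity and the risk of $\tilde M$, and $\hat z_N$ denotes the decision read out. □

The two-sided theory applies to $\tilde V_N$, which dominates $V(\hat z_N)$. Every consistent non-degenerate map for the original problem is an implementation, and in that case $\tilde V_N$ is its actual risk.

Our first result concerns implementations that do not know $\mathbb P$. For $j\ge1$ and $\tau\in(0,1)$, set

$$\gamma_j(\tau)=\min_{m\ge j}\left[\binom mj(1-\tau)^{2(m-j)}\right]^{-1}.$$

We shall use the estimates

$$\gamma_j(\tau)\le\frac1{(j+1)(1-\tau)^2},\qquad \gamma_j(\tau)\le(2e\tau)^j\quad\text{if } \frac1{2\tau}\text{ is an integer}. \tag{2}$$

For the first, take $m=j+1$. For the second, take $r=1/(2\tau)$ and $m=rj$, and use $\binom{rj}{j}\ge r^j$ and $(1-\tau)^{2(r-1)}\ge(1-1/r)^{r-1}\ge1/e$.

*Theorem 1.* (**unknown distribution**). Let $j\ge1$, $N\ge2j$ and $\beta,\tau\in(0,1)$. There exist a decision problem, a consistent map $M$, and distributions $\mathbb P_g$ indexed by the points $g$ of a cube, with the following properties.

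(a) For every $g$, with probability at least $1-\beta$, we have $s_N^*\le2j$ and $V(z_N^*)=0$.

(b) Any implementation that is non-degenerate under all the $\mathbb P_g$ satisfies, for almost every $g$,
$$\tilde{\mathbb P}_g^N\{\tilde V_N\le\tau\}\le\gamma_j(\tau)\ln(2/\beta).\qquad\square$$

For $j=1$, (2) makes the last bound at most $\beta$ for some $\tau>0$ that depends only on $\beta$. Thus (1) certifies a risk of $O(1/N)$, while every non-degenerate competitor has risk above a constant. By Lemma 2(a) below, its complexity is then linear in $N$ with high probability. For $j=\lceil\beta^{-3}\ln(2/\beta)\rceil$, which is still independent of $N$, the competitor's risk exceeds $1-\beta$ with probability at least $1-\beta$.

An implementation that serves only as a proof device may depend on $\mathbb P$ and $N$. In this case the loss is at most quadratic.

*Theorem 2.* (**known distribution, upper bound**). Let $M$ be consistent, let $k\ge1$ and $\beta\in(0,1/2)$, and suppose that $\mathbb P^N\{s_N^*\le k\}\ge1-\beta$. Put
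$$K=\lceil4k/\beta\rceil\,\big(4k+3\ln(2/\beta)\big).$$
There is a non-degenerate implementation, depending on $\mathbb P$ and $N$, such that $\tilde V_N\le K/N$ always, and
$$\tilde{\mathbb P}^N\{\hat z_N=z_N^*\}\ge1-2\beta,\qquad \tilde{\mathbb P}^N\{\tilde s_N>4K\}\le2^{-K}.\qquad\square$$

The square is necessary, already for the following kind of optimization problem.

*Example 2.* (**smallest admissible set**). Let $\mathcal Z$ be a family of subsets of $\Delta$ that contains $\Delta$ and is closed under intersections, and let $B(z)=\Delta\setminus z$. Call $z$ *feasible* if it contains all the scenarios, and *proper* if $z\ne\Delta$. The map returning the smallest feasible set is consistent. □

*Theorem 3.* (**known distribution, lower bound**). For every $\beta\in(0,1)$ there are $c>0$ and $k_0$ such that, for all $N\ge k\ge k_0$, some instance of Example 2 with $\mathbb P$ uniform on $[0,1)$ has the following properties.

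(a) With probability at least $1-\beta$, the solution $z_N^*$ is proper and $s_N^*\le k$.

(b) Every non-degenerate implementation, even one designed for this $\mathbb P$ and $N$, satisfies
$$\tilde{\mathbb P}^N\Big\{\hat z_N\text{ is feasible and proper, and }\min\{\tilde s_N,N\tilde V_N\}\le c\min\{k^2,N\}\Big\}\le\beta.\qquad\square$$

Part (b) does not ask the implementation to find the optimum, so perturbing or regularizing the objective does not help. At $k\approx\sqrt N$, (1) certifies a risk of $O(N^{-1/2})$. Except with probability $\beta$, a non-degenerate implementation that finds any nontrivial feasible solution has $\tilde V_N$ above a constant. In particular, (1) cannot be recovered, even up to a constant factor, by applying the non-degenerate theory to an implementation.

The closest results we know of concern LP-type problems. Matoušek and Škovroň (2007) showed that removing degeneracy can multiply the combinatorial dimension by a constant greater than one. Matoušek (2009) raised the constant to two, and obtained an unbounded increase when the value $-\infty$ is allowed. Those results treat the worst-case dimension of an exact refinement of a given objective. Ours treat random samples, and allow the competitor to be randomized, to err, and to follow no objective at all. On the other hand, our examples depend on $N$, and their complexity is small only with high probability. We make no claim about the worst-case dimension.

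Several classical ideas enter the proofs. Lemma 1 adapts the disjoint-events argument of Tuza (1987), and Theorem 1 uses the secret-sharing scheme of Ito et al. (1987). Lemma 2 is a sampling argument in the manner of Clarkson and Shor (1989). Theorem 2 follows the principle behind quadratic simulations of certificates by decision trees, Blum and Impagliazzo (1987); Kahn et al. (2011).

## 2. PROOF OF THEOREM 1

Both lower bounds rest on the fact that a non-degenerate map of small risk seldom keeps a rare coincidence in its support set.

Let $Q\subseteq\Delta$ have positive probability, and let $h:Q\to\{0,\dots,b-1\}$ be uniformly distributed under $\mathbb P(\cdot\mid Q)$. An *$h$-collision* is a pair of scenarios in $Q$ with equal values of $h$. Let
$$\mu_j(\nu)=\frac{\nu(\nu-1)\cdots(\nu-2j+1)}{2^j\,j!}$$
be the number of ways to choose $j$ disjoint pairs among $\nu$ points. The probability $p_j(\nu)$ that $\nu$ independent points of $Q$ contain $j$ disjoint $h$-collisions satisfies

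$$\mu_j(\nu)\,b^{-j}\Big(1-\frac{\nu^2}{2b}\Big)\le p_j(\nu)\le\mu_j(\nu)\,b^{-j}. \tag{3}$$

The upper estimate is a union bound. The lower one sums the disjoint events that $j$ specified pairs collide and no other pair does.

*Lemma 1.* Run a non-degenerate implementation on $\nu$ scenarios. The probability that its support set contains $j$ disjoint $h$-collisions and that its decision $\tilde z$ satisfies $\tilde{\mathbb P}(\tilde B(\tilde z)\mid Q)\le\tau$ is at most
$$\mu_j(\nu)\,\big(\mathbb P(Q)^2/b\big)^j\,\gamma_j(\tau).$$

*Proof.* Let $\rho$ be the law of two independent labelled scenarios, conditioned to form an $h$-collision. It is absolutely continuous with respect to $\tilde{\mathbb P}^2$. By Jensen's inequality, every measurable set $C$ satisfies

$$\rho(C\times C)=\frac1b\sum_{x}\tilde{\mathbb P}(C\mid Q,\,h=x)^2\ge\tilde{\mathbb P}(C\mid Q)^2. \tag{4}$$

We may assume $\nu\ge2j$. Form a list from a sample $Y$ of size $\nu-2j$ and $j$ independent pairs of law $\rho$. Call the pairs *retained* if all their members belong to the support set of this list and the decision satisfies $\tilde{\mathbb P}(\tilde B\mid Q)\le\tau$. Let $p$ be the probability of retention. By symmetry and a union bound, it suffices to prove $p\le\gamma_j(\tau)$.

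Draw $Y$ and $m\ge j$ independent pairs of law $\rho$. For each $j$-subset $I$ of the pairs, let $E_I$ be the event that $I$ is retained in the list $Y\cup I$, and that the decision on this list is suitable for both members of every other pair. By (4), $E_I$ has probability at least $p(1-\tau)^{2(m-j)}$.

On $E_I$, consistency makes the support set of $Y\cup I$ a support set of the entire list. It contains the pairs in $I$ and meets no other pair. By Assumption 2 and absolute continuity, the entire list almost surely has only one support set. Hence the events $E_I$ are almost surely disjoint, and
$$\binom mj\,p\,(1-\tau)^{2(m-j)}\le1.\qquad\square$$

**The problem.** Let $b$ be large and put $H=\lfloor b^j\ln(2/\beta)/\mu_j(N)\rfloor$. Inputs are words $u\in\mathcal U=\{0,\dots,b-1\}^H$. Call a set of inputs *free* if in no coordinate does it contain $j$ disjoint collisions. Let $\mathcal F$ be the family of free sets. It is closed under taking subsets.

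For $g\in[0,1]^{\mathcal F}$, define $y_g:\mathcal U\to[0,1]^{\mathcal F}$ by
$$y_g(u)_\sigma=\begin{cases}g_\sigma,&u\notin\sigma,\\0,&u\in\sigma.\end{cases}$$
Scenarios are input-output pairs $(u,y)$. Under $\mathbb P_g$, the input $u$ is uniform and $y=y_g(u)$.

There are two kinds of decisions. A *predictor* is any function $\varphi:\mathcal U\to[0,1]^{\mathcal F}$, and it is suitable for $(u,y)$ when $\varphi(u)=y$. An *abstention* is a finite multiset of scenarios, and it is suitable for none.

A non-free set of inputs is contained in no $\sigma\in\mathcal F$, so the values of $y_g$ on it determine $g$. Define $M(X)=y_g$ if the inputs of $X$ form a non-free set and $X$ lies on the graph of $y_g$. Otherwise, let $M(X)$ be the abstention $X$. A predictor returned by $M$ is unchanged exactly when the added scenarios lie on its graph, and an abstention changes upon any addition. Hence $M$ is consistent.

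**Proof of (a).** The $H$ coordinates are independent. By (3), as $b\to\infty$, the probability that some coordinate has $j$ disjoint collisions tends to $1-\beta/2$. The probability that the $N$ inputs are distinct tends to one. Fix $b$ so that these events hold together with probability at least $1-\beta$, and so that $N/|\mathcal U|<1-\tau$.

When both events hold, the $2j$ colliding scenarios already give the decision $y_g$, whose risk is zero.

**Proof of (b).** Draw $g$ uniformly from the cube. Fix the inputs, the labels, and an index set $I\subseteq\{1,\dots,N\}$ whose inputs form a free set $\sigma$. The scenarios indexed by $I$ do not depend on $g_\sigma$, and neither does the decision read out from them. For each $u\notin\sigma$, this decision is suitable for $(u,y_g(u))$ for at most one value of $g_\sigma$. Its risk is therefore almost surely at least $1-N/|\mathcal U|>\tau$.

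There are finitely many sets $I$. By Fubini's theorem, for almost every $g$, the event $\tilde V_N\le\tau$ almost surely forces the inputs of the support set to be non-free. Applying Lemma 1 to each coordinate, with $Q=\Delta$, gives
$$\tilde{\mathbb P}_g^N\{\tilde V_N\le\tau\}\le H\mu_j(N)b^{-j}\gamma_j(\tau)\le\gamma_j(\tau)\ln(2/\beta).\qquad\square$$

## 3. PROOF OF THEOREM 2

We first record a counting identity. Suppose that a permutation-invariant rule selects a sublist $D(X)$, and that there are sets $U(A)$ such that, almost surely,
$$D(X)=A\iff D(A)=A\ \text{ and }\ X\setminus A\text{ avoids }U(A).$$
Summing over the positions of $A$ gives, for any permutation-invariant event $E$,

$$\mathbb P^m\{D\in E\}=\sum_{l=0}^m\binom ml\int_{\{A\in E:\,D(A)=A\}}\big(1-\mathbb P(U(A))\big)^{m-l}\,\mathrm d\mathbb P^l(A). \tag{5}$$

For a consistent non-degenerate map, this applies to the support set, with $U(A)=B(M(A))$.

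*Lemma 2.* Let $M$ be consistent.

(a) If $N\ge2$ and $0\le k\le N/4$, then $\mathbb P^N\{s_N^*\le k,\ V(z_N^*)>v\}\le3^ke^{-Nv/3}$ for all $v\ge0$.

(b) If $M$ is non-degenerate and $0\le r\le N/2$, then $\mathbb P^N\{s_N^*>4r,\ V(z_N^*)\le r/N\}\le2^{-r}$.

*Proof.* (a) Choose $m=\lceil N/2\rceil$ of the scenarios uniformly at random. They contain a given support set of size $l\le k$ with probability $\prod_{i<l}(m-i)/(N-i)\ge3^{-k}$. When they do, their decision equals $z_N^*$ and is suitable for the other $N-m$ scenarios. The probability that their decision has risk above $v$ and is suitable for those scenarios is at most $e^{-(N-m)v}\le e^{-Nv/3}$.

(b) Compare (5) at sizes $N$ and $2N$. For support size $l>4r$ and risk $v\le r/N\le1/2$, the ratio of the weights is
$$\frac{\binom Nl}{\binom{2N}l}(1-v)^{-N}\le2^{-l}e^{2r}\le2^{-r}.$$
The total probability at size $2N$ is one. □

The implementation inspects a growing region of $\Delta$. At each step it guesses the decision and adds the unsuitable set of the guess to the region.

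Let $v=(4k+3\ln(2/\beta))/N$, and let $G\subseteq\Delta^N$ be the event $\{s_N^*\le k,\ V(z_N^*)\le v\}$. Then
$$\mathbb P^N(G)\ge1-3\beta/2>0.$$
This follows from Lemma 2(a) when $k\le N/4$, and from $v>1$ otherwise.

Draw $X$ from $\mathbb P^N(\cdot\mid G)$, together with independent uniform seeds $\omega_0,\omega_1,\dots$. Write $X\cap W$ for the multiset of scenarios lying in $W$. Start from $W_0=\emptyset$, and define the history at step $t$ as
$$\mathcal H_t=(\omega_0,\dots,\omega_{t-1};\ X\cap W_0,\dots,X\cap W_t).$$
Use $\omega_t$ to draw a list $X_t'$ from the conditional law of $X$ given $\mathcal H_t$, and set
$$\zeta_t=M(X_t'),\qquad W_{t+1}=W_t\cup B(\zeta_t).$$
We realize $X_t'$ as a Borel function of $(\mathcal H_t,\omega_t)$ that takes values in $G$ for every argument. The recursion is then defined for every finite list $X$, and $\mathbb P(W_t)\le tv$ always.

**Wrong guesses uncover the support set.** Given $\mathcal H_t$, the lists $X$ and $X_t'$ are independent and identically distributed. Almost surely they have the same part $Y$ in $W_t$. Let $A$ and $A'$ be smallest support sets of $X$ and $X_t'$, chosen by one fixed rule. By consistency,
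$$M\big(Y\cup(A\setminus W_t)\big)=M(X),\qquad M\big(Y\cup(A'\setminus W_t)\big)=\zeta_t,$$
where unions of lists mean concatenation.

Suppose that $A\setminus W_t$ avoids $B(\zeta_t)$ and that $A'\setminus W_t$ avoids $B(M(X))$. Then the list $Y\cup(A\setminus W_t)\cup(A'\setminus W_t)$ gives both decisions, so they coincide. Hence, when $\zeta_t\ne M(X)$, one of the two avoidances fails. By symmetry,
$$\Pr\{A\text{ meets }W_{t+1}\setminus W_t\}\ge\tfrac12\Pr\{\zeta_t\ne M(X)\}.$$
The sets $W_{t+1}\setminus W_t$ are disjoint and $|A|\le k$, so
$$\sum_{t\ge0}\Pr\{\zeta_t\ne M(X)\}\le2k.$$
Some $t<\lceil4k/\beta\rceil$ therefore has error probability at most $\beta/2$. Fix this $t$, and fix values of the seeds for which the error probability is still at most $\beta/2$.

**The implementation.** For any finite list $X$, ignoring the labels, let
$$\tilde M(X)=(X\cap W_0,\dots,X\cap W_{t+1}).$$
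Its unsuitable set is $W_{t+1}\times[0,1]$ and its read-out is $\zeta_t$. Both are functions of $\tilde M(X)$, and $B(\zeta_t)\subseteq W_{t+1}$.

By induction on the steps, adding or deleting scenarios outside $W_{t+1}$ changes nothing. If some added scenario lies in $W_{t+1}$, let $W_l$ be the first of the sets to contain one. Then $W_0,\dots,W_l$ are unchanged and $X\cap W_l$ grows, so the decision changes. Thus $\tilde M$ is consistent. A sublist gives the same decision exactly when it contains all the scenarios in $W_{t+1}$, so the support set is unique.

Finally, $\tilde V_N\le(t+1)v\le K/N$, and $\hat z_N\ne z_N^*$ has probability at most $3\beta/2+\beta/2$. The bound on $\tilde s_N$ is Lemma 2(b) if $K\le N/2$, and is trivial otherwise. □

## 4. PROOF OF THEOREM 3

It suffices to treat $N\ge k^2$. In the other case, replace $k$ by $\lfloor\sqrt N\rfloor$ and adjust the constants. Put
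$$L=\ln(16/\beta),\qquad n=\left\lfloor\frac{\beta k}{8(4+3L)}\right\rfloor,$$
so that $n^2\le N/4$. All asymptotic estimates refer to $n\to\infty$ with $\beta$ fixed. They are uniform in $N$ and in the implementation.

The instance has $n$ blocks, each receiving about $n$ scenarios. A typical block is settled by a bounded number of colliding scenarios. A non-degenerate map can seldom retain these unless it is unsuitable on a constant fraction of the block.

**The instance.** Let $Q_i=[(i-1)n/N,\ in/N)$ for $i=1,\dots,n$, and let $Q_0$ be the rest of $[0,1)$. Set
$$b=\lceil n^2\ln^2n\rceil,\qquad\lambda=\frac{n^2}{2b},\qquad\Lambda=\ln(n/L).$$
Write $\Lambda=\Lambda_1+\dots+\Lambda_J$, with $\Lambda_j=2^j$ for $j<J$ and $0<\Lambda_J\le2^J$. Let
$$H_j=\lfloor\Lambda_j\,j!/\lambda^j\rfloor,\qquad H=H_1+\dots+H_J.$$
Then $J=O(\ln\ln n)$, $H=n^{o(1)}$ and $\lambda\Lambda\to0$.

For a point in a block, consider the first $H$ base-$b$ digits of its relative position in the block. These digits are independent and uniform. For each $j$, assign *order* $j$ to $H_j$ of the digit positions. A digit of order $j$ *fires* on a finite subset of a block if that subset contains $j$ disjoint collisions in this digit. The subset is *free* if no digit fires.

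A set $z$ is admissible if it contains $Q_0$ and each $z\cap Q_i$, $i\ge1$, is either $Q_i$ or a finite free set. This family is closed under intersections. Call a block free if its scenarios form a free set. The solution keeps only the scenarios in each free block, and contains every other block entirely.

**Passing to a Poisson sample size.** Let $\Pr$ and $\mathbb E$ refer to a sample whose size is Poisson with mean $N$. Fix a non-degenerate implementation. Write $S$, $\tilde B$ and $\tilde V$ for its support set, unsuitable set and risk.

Let $U$ be the union of $\tilde B$ and the $n$ blocks, the latter taken with all labels. Let $D$ consist of $S$ and all the scenarios in $U$. By consistency and uniqueness of the support set, $D$ and $U$ satisfy the hypothesis of (5).

A value of $D$ with $l$ points and $\tilde{\mathbb P}(U)=u$ has weight $\binom Nl(1-u)^{N-l}$ at sample size $N$. Averaging (5) over the Poisson size gives the weight $N^le^{-Nu}/l!$. For $u\le1/2$, the ratio of the two is
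$$\frac{\Pr\{\mathrm{Poisson}(N(1-u))=N-l\}}{\Pr\{\mathrm{Poisson}(N)=N\}}\le\frac{(N/2)^{-1/2}}{(e\sqrt N)^{-1}}<4.$$
Consequently,

$$\tilde{\mathbb P}^N(E)\le4\Pr(E) \tag{6}$$

for every event $E$ that is determined by $D$ and on which $\tilde V\le1/4$. Taking the constant implementation with output $\Delta$ shows that (6) also holds for every event determined by the scenarios in the blocks.

**A single block.** The blocks are now independent, and each holds a Poisson number $\nu$ of scenarios, with mean $n$. Let $F_i$ count the digits that fire in $Q_i$. Given $\nu$, it is a sum of independent indicators.

For $|\nu-n|\le n^{2/3}$, (3) gives, uniformly in $j\le J$,
$$p_j(\nu)=\frac{\lambda^j}{j!}\big(1+O(\ln^{-2}n)\big).$$
For these $\nu$, the firing probabilities sum to $\Lambda+o(1)$, and their squares sum to $o(1)$. The other values of $\nu$ have total probability at most $2e^{-n^{1/3}/3}$, and $F_i\le H=n^{o(1)}$ always. Therefore, for each fixed $t>0$,

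$$\mathbb E(1+t)^{F_i}=(1+o(1))e^{t\Lambda},\qquad p:=\Pr\{F_i=0\}=(1+o(1))\frac Ln. \tag{7}$$

**Proof of (a).** The probability that no block is free tends to $e^{-L}=\beta/16$. By (6), for large $n$, the solution $z_N^*$ is proper with probability at least $1-\beta/2$.

To reproduce the solution, keep all the scenarios in each free block. In every other block, keep $2j$ scenarios that fire a digit of the least possible order $j$. For $j<J$, the probability that no digit of order $j$ fires is at most $e^{-2^{j-1}}+2e^{-n^{1/3}/3}$. The expected number of scenarios kept from one block is thus at most
$$2\Big(1+\sum_{j\ge1}e^{-2^{j-1}}\Big)+2np+o(1)\le4+3L.$$
By Markov's inequality and (6),
$$\mathbb P^N\{s_N^*>k\}\le4(4+3L)n/k\le\beta/2.$$

**Proof of (b).** Put $\alpha=\beta/(8(3+11L))$. Choose $\tau$ such that $1/(2\tau)$ is an integer and $\sum_{j\ge1}(4e\tau)^j\le\alpha^2$. Choose $t>0$ such that $\alpha^{2/t}>1-\alpha$, and put $\kappa=\alpha^2\tau$. These constants depend only on $\beta$. We first work on the event
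$$\Omega=\{|S|\le\kappa n^2,\ N\tilde V\le\kappa n^2\}.$$

Almost surely, a sublist is $S$ exactly when it is its own support set and the remaining scenarios avoid its unsuitable set. Hence, given $S$, the remaining scenarios form a Poisson process of intensity $N\tilde{\mathbb P}$ restricted to the complement of $\tilde B$. In particular, the blocks are conditionally independent.

We also use the Harris inequality for Poisson processes, Last and Penrose (2018, Theorem 20.4). It states that two bounded functions of the process that are both increasing, or both decreasing, have nonnegative covariance.

Call block $i$ *good* if the following three conditions, all determined by $S$, hold:
$$|S\cap Q_i|\le n,\qquad S\cap Q_i\text{ is free},\qquad\mathbb E[(1+t)^{F_i}\mid S]\le\alpha^{-2}e^{t\Lambda}.$$

*Most blocks are good.* Let $\tau_i=\tilde{\mathbb P}(\tilde B\mid Q_i)$. On $\Omega$, at most $\kappa n$ blocks violate the first condition. Also $\sum_i\tau_i\le N\tilde V/n\le\kappa n$, so at most $\alpha^2n$ blocks have $\tau_i>\tau$.

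Average Lemma 1 over the Poisson sample size, under which $\mu_j$ has mean $N^{2j}/(2^jj!)$. Summing over the digits and using (2) gives
$$\Pr\{\tau_i\le\tau,\ S\cap Q_i\text{ is not free}\}\le\sum_jH_j\frac{\lambda^j}{j!}\gamma_j(\tau)\le\sum_j2^j(2e\tau)^j\le\alpha^2.$$
By (7) and Markov's inequality, the third condition fails with probability at most $2\alpha^2$. The expected number of blocks having one of these last two defects is therefore at most $3\alpha^2n$, and their number exceeds $\alpha n$ with probability at most $3\alpha$.

Let $\Omega'$ be the part of $\Omega$ on which at least $(1-3\alpha)n$ blocks are good. Since $\kappa+\alpha^2+\alpha\le3\alpha$, we have shown that

$$\Pr(\Omega\setminus\Omega')\le3\alpha. \tag{8}$$

*A good block keeps nearly all its chance of being free.* Let $q_i=\Pr\{F_i=0\mid S\}$. Fix a good block $i$, and let $r_h$ be the conditional probability that digit $h$ fires there.

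Since $S\cap Q_i$ is free, firing requires a collision that involves a scenario outside $S$. Bounding the expected number of such collisions gives
$$r_h\le|S\cap Q_i|\,\frac nb+\frac{n^2}{2b}\le3\lambda.$$
Firing is an increasing event, so the Harris inequality yields
$$\prod_h(1+tr_h)\le\mathbb E[(1+t)^{F_i}\mid S]\le\alpha^{-2}e^{t\Lambda}.$$
Now $\ln(1+tr_h)\ge tr_h(1-3t\lambda)$ and $\lambda\Lambda\to0$. It follows that
$$\sum_hr_h\le\Lambda+\frac2t\ln\frac1\alpha+o(1).$$
Applying the Harris inequality to the complementary events gives, for large $n$,

$$q_i\ge\prod_h(1-r_h)\ge\exp\Big(-\frac{\sum_hr_h}{1-3\lambda}\Big)\ge(1-o(1))\,\alpha^{2/t}\frac Ln\ge(1-\alpha)\frac Ln. \tag{9}$$

*The implementation cannot point to a free block.* Put $x=1/(4\alpha L)$ and $Y=\prod_i(1+xq_i)$. By conditional independence, $Y$ is the conditional expectation, given $S$, of $(1+x)$ raised to the number of free blocks. Hence
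$$\mathbb EY=(1+xp)^n=(1+o(1))e^{xL}.$$
Let $q^*=\max_iq_i$. On $\Omega'$, separate a factor attaining $q^*$ and apply (9) to the other good blocks:
$$Y\ge xq^*\Big(1+\frac{x(1-\alpha)L}n\Big)^{(1-3\alpha)n-1}\ge(1-o(1))\,xq^*e^{xL-1}.$$
The last step uses $(1-\alpha)(1-3\alpha)\ge1-4\alpha$ and $4\alpha xL=1$. Taking expectations gives, for large $n$,

$$\mathbb E[q^*\mathbf 1_{\Omega'}]\le(1+o(1))\,e/x\le11\alpha L. \tag{10}$$

The output of the implementation is a function of $S$. If it is proper, consider the first block that it does not contain entirely. Feasibility requires that block to be free. Thus, given $S$, the output is feasible and proper with probability at most $q^*$.

Feasibility, properness and $\Omega$ are all determined by $D$, and $\tilde V\le1/4$ on $\Omega$. From (6), (8) and (10),

$$\tilde{\mathbb P}^N\big(\{\hat z_N\text{ is feasible and proper}\}\cap\Omega\big)\le4(3+11L)\alpha=\beta/2. \tag{11}$$

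It remains to replace $\Omega$ by the event in the theorem. Let $r=\kappa n^2/6$. By Lemma 2, each of the events
$$\{\tilde s_N\le r,\ N\tilde V_N>6r\},\qquad\{N\tilde V_N\le r,\ \tilde s_N>6r\}$$
has probability at most $2^{-r}$. Outside them, $\min\{\tilde s_N,N\tilde V_N\}\le r$ implies $\Omega$. For large $k$ we have $2^{1-r}\le\beta/2$ and $r\ge ck^2$, with $c>0$ depending only on $\beta$. Together with (11), this proves (b). □

## REFERENCES

Blum, M. and Impagliazzo, R. (1987). Generic oracles and oracle classes. In *Proceedings of the 28th IEEE Symposium on Foundations of Computer Science*.

Calafiore, G. (2010). Random convex programs. *SIAM Journal on Optimization*, 20(6).

Calafiore, G. (2026a). Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.

Calafiore, G. (2026b). Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

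Campi, M. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3), 1211–1230.

Campi, M. and Garatti, S. (2023). Compression, generalization and learning. *Journal of Machine Learning Research*, 24.

Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4.

Garatti, S. and Campi, M. (2019). Risk and complexity in scenario optimization. *Mathematical Programming*. doi:10.1007/s10107-019-01446-4.

Garatti, S. and Campi, M. (2021). The risk of making decisions from data through the lens of the scenario approach. *IFAC-PapersOnLine*, 54(7), 607–612.

Garatti, S. and Campi, M. (2024). Non-convex scenario optimization. *Mathematical Programming*. doi:10.1007/s10107-024-02074-3.

Ito, M., Saito, A., and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. In *Proceedings of IEEE Globecom*.

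Kahn, J., Saks, M., and Smyth, C. (2011). The dual BKR inequality and Rudich's conjecture. *Combinatorics, Probability and Computing*, 20.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Matoušek, J. (2009). Removing degeneracy in LP-type problems revisited. *Discrete & Computational Geometry*, 42.

Matoušek, J. and Škovroň, P. (2007). Removing degeneracy may require a large dimension increase. *Theory of Computing*, 3.

Tuza, Z. (1987). Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics*, 3.
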